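# ADAPTING TO AN UNKNOWN SYMMETRIC ERROR LAW IN LIPSCHITZ REGRESSION: THE CRITICAL DIMENSION IS THREE

Claude

*Autonomous unpublished manuscript*

We ask whether knowing the law of a symmetric additive error helps in estimating a Lipschitz regression function of $p$ variables. The design density is only assumed bounded, and accuracy is measured in probability at a new design point. For $p\ge3$, under a moment bound and geometric $\alpha$-mixing, one estimator matches the minimax accuracy of every symmetric law, up to the constants of the model and a logarithmic factor in the sample size. For $p=1,2$ this fails by a power of the sample size, even for independent bounded errors.

AMS *subject classifications*. Primary 62G08, 62C20; secondary 62G35, 62M10.

*Key words and phrases*. Adaptive estimation, symmetric errors, nonparametric autoregression, minimax rates, $\alpha$-mixing processes.

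## 1. Introduction.

Consider observations $(X_t,Y_t)\in\mathbb R^p\times\mathbb R$, $1\le t\le T$, of a strictly stationary process with

$$Y_t=g(X_t)+\varepsilon_t. \tag{1.1}$$

Here $g$ is Lipschitz, and $\varepsilon_t$ is independent of $X_t$ and has a law $F$ symmetric about 0. An autoregression of order $p$ corresponds to $X_t=(Y_{t-1},\dots,Y_{t-p})$.

Boente and Fraiman (1990) proved that kernel and nearest-neighbor M-estimators of $g$ are asymptotically normal at the rate $T^{-1/(p+2)}$ under $\alpha$-mixing. They also allowed an unknown scale function. Their error law is only required to be continuous and symmetric, and their estimators do not use it. This class contains laws with edges, singular parts or rapid oscillations, for which someone who knew $F$ could do much better. It is natural to ask whether these gains are available, for all symmetric laws at once, to someone who does not know $F$.

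For a location parameter and finite Fisher information, Stone (1975) showed that ignorance of a symmetric law costs nothing asymptotically. Linton and Xiao (2007) and Young, Shah and Samworth (2026) studied the corresponding problem in nonparametric regression with regular errors, where it concerns constants. Faster rates for errors with a sharp endpoint were obtained by Müller and Wefelmeyer (2010) and Jirak, Meister and Reiß (2014). Baraud, Birgé and Sart (2017) gave Hellinger risk bounds when the error density is selected from a prescribed collection of models.

The work closest to ours is that of Compton and Valiant (2025) on the location model. They proved that the known-law rate can be attained, up to logarithms, for mixtures of a few symmetric log-concave laws, but not for all symmetric unimodal laws. Wang and Gao (2026) obtained sharp adaptation for symmetric log-concave laws and somewhat beyond. Compton and Schramm (2026) treated linear regression with symmetric log-concave errors. All these positive results restrict the shape, regularity or complexity of $F$.

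We impose only symmetry and a moment bound, and find that the answer depends on the dimension. Adaptation is possible for $p\ge3$ (Theorem 1), although it is impossible in the location model. For $p\le2$ there are families of laws, depending on $T$, over which the exponent $1/(p+2)$ cannot be improved, although it can be improved for each member separately (Theorem 2).

The proof of Theorem 1 uses no formula for the known-law rate. A Lipschitz function can imitate a small independent noise, so only a bounded amount of detail about $F$ is ever useful. For $p\ge3$ this amount is smaller than the number of windows in which competing laws can be compared. The comparison rests on a symmetrization (Lemma 5). In Theorem 2, the extra information about $g$ is carried by pairs of very close design points. There are enough pairs to locate $g$ when $F$ is known, but too few to learn $F$.

Several tools are borrowed. Estimation by tournaments of tests is due to Le Cam (1986) and Birgé (1983). Lemma 3 is a version of the entropy bound for normal mixtures of Ghosal and van der Vaart (2001). Compton and Valiant (2025) also hid random fine structure in a density. Close pairs of design points were used for variance estimation by Shen, Gao, Witten and Han (2020), and shift-averaged moments are standard in multireference alignment [Perry, Weed, Bandeira, Rigollet and Singer (2019)].

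Section 2 contains the statements and Section 3 the proofs.

## 2. Main results.

Let $Q=[0,1]^p$ carry the maximum norm. For $A\ge3$, let $\mathcal P(F,A)$ be the set of laws of $(X,g(X)+\varepsilon)$ such that:

- $X$ has a density on $Q$ bounded by $A$;
- $\varepsilon$ has law $F$ and is independent of $X$;
- $g$ is $A$-Lipschitz and $|g|\le A$.

Write $P_X$ for the law of $X$, and let $X_0\sim P_X$ be independent of the sample. Estimators and tests may be randomized.

The *known-law accuracy* $R_m(F,A)$ is the infimum of those $\delta$ for which some estimator $\hat g$, based on $m$ independent observations and allowed to depend on $F$, satisfies

$$P\big(|\hat g(X_0)-g(X_0)|>\delta\big)\le 1/A\quad\text{throughout }\mathcal P(F,A).$$

It is nonincreasing in $m$ and nondecreasing in $A$.

Our hypotheses are as follows.

**H1.** The process is strictly stationary, and the law of $(X_t,Y_t)$ belongs to $\mathcal P(F,A)$ for a symmetric $F$.

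**H2.** Its strong mixing coefficients satisfy $\alpha(j)\le Ae^{-j/A}$.

**H3.** $\int|y|^\nu\,dF(y)\le A$.

**THEOREM 1.** *Let $p\ge3$, $A\ge3$ and $\nu>2p/(p^2-p-4)$. There are constants $B$, $T_0$ and estimators $\hat g_T$, depending only on $p$, $A$ and $\nu$, such that for $T\ge T_0$, every $F$ and every process satisfying H1 to H3,*

$$P\big(|\hat g_T(X_0)-g(X_0)|>B\,R_m(F,B)\big)\le 1/A,\qquad m=\lceil T/\log^7T\rceil .$$

**THEOREM 2.** *Let $p\in\{1,2\}$, $a_1=2/5$ and $a_2=13/50$, so that $a_p>1/(p+2)$. There are finite families $\mathcal E_T$ of symmetric laws, with continuous densities bounded by 1 and supported in $[-4,4]$, having the following properties.*

(i) *For every $B\ge3$ there is $C$ such that, for large $T$ and all $m\ge T^{1-1/3000}$,*

$$\max_{F\in\mathcal E_T}R_m(F,B)\le CT^{-a_p}.$$

(ii) *For $T$ independent observations,*

$$\liminf_{T\to\infty}\ \inf_{\hat g}\ \max_{F\in\mathcal E_T}\ \sup_{\mathcal P(F,3)}P\Big(|\hat g(X_0)-g(X_0)|>\frac{T^{-1/(p+2)}}{\log^3T}\Big)\ge\frac12 .$$

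Thus, for bounded errors, an inequality of the kind in Theorem 1 holds if and only if $p\ge3$.

**REMARK 2.1.** Theorem 1 needs $\nu>3$ for $p=3$ and $\nu>1$ for $p=4$, and it covers Cauchy tails for $p\ge5$. The law $F$ may be singular and may depend on $T$. If $F$ is fixed and $R_m(F,B)=O(m^{-a})$ for every $B$, the bound is of order $(\log^7T/T)^a$.

After a change of units, the theorem applies to every stationary geometrically mixing autoregression of order $p\ge3$ with bounded Lipschitz $g$ and bounded i.i.d. innovations having a bounded symmetric density $f$. Indeed, $X_t$ then has a density bounded by $\|f\|_\infty^p$. This density may be irregular and may vanish, which is why we assume only an upper bound on it.

**REMARK 2.2.** Some restriction on the tails is needed in every dimension. Let $F$ be uniform on $\{\pm z_1,\dots,\pm z_{T^3}\}$, with the $z_i$ independent and uniform on $[0,T^{10}]$. With probability tending to 1 the atoms are more than $T$ apart, so knowledge of $F$ reveals every $g(X_t)$. After averaging over the $z_i$, however, $T$ independent errors are within $o(1)$ in total variation of a uniform sample on $[-T^{10},T^{10}]$. Then $g\equiv0$ cannot be told from $g\equiv1$.

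**REMARK 2.3.** The estimator of Theorem 1 is built from minimax tests and is not a practical procedure. The benchmark is a worst case over designs that may vanish on parts of $Q$, and both proofs use such designs. We make no claim about the error at a prescribed point or about a nonconstant scale function. The exponents in Theorem 2 are not optimized.

## 3. Proofs.

Throughout, $T$ is large and $\lambda=\log T$. The letters $c$ and $C$ denote positive constants. These and all $o(1)$ terms are uniform over the laws considered. Total variation distance, with values in $[0,1]$, is denoted by TV. We use the following theorem of Le Cam [see Kraft (1955) and Le Cam (1986), Section 16.4].

**LEMMA 1.** *Let $\mathcal P_0$ and $\mathcal P_1$ be families of laws dominated by one $\sigma$-finite measure. Suppose that $\mathrm{TV}(P_0,P_1)\ge\eta$ whenever each $P_i$ is a finite mixture of members of $\mathcal P_i$. Then some test $0\le\varphi\le1$ satisfies $\inf_{\mathcal P_1}E\varphi-\sup_{\mathcal P_0}E\varphi\ge\eta$.*

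We also need the bound

$$R_m(F,B)\ge c_p\,m^{-1/p},\qquad B\ge3, \tag{3.1}$$

where $c_p>0$ depends only on $p$. To see it, take the uniform design and divide $Q$ into cubes of side $\ell=1/\lceil(20m)^{1/p}\rceil$. On each cube let $g$ be the distance to the boundary times an independent random sign. With probability at least $0.9$, the cube of $X_0$ contains no observation and $|g(X_0)|\ge\ell/(40p)$. Any estimator therefore errs by at least $\ell/(40p)$ with probability at least $0.45$.

For Theorem 1, put

$$\tau=\frac1{10A^2},\qquad \tau_1=\frac{\tau^2}8,\qquad B=\max\Big\{162A,\ \frac{2^p}{\tau_1},\ \frac{10}{\tau_1^2},\ 40A\Big(2+\frac4{c_p}\Big)\Big\}.$$

Let $n=T/\lambda^5$ and $k=\lceil\lambda^2\rceil$. Side lengths $h$ are always of the form $2^{-j}$, $j\ge0$. Let $h_0$ be the smallest with $nh^p\ge\lambda^2$, and $h_1$ the smallest with $nh^{p+2}\ge\lambda$. Define $r$, $\sigma$ and $\tilde F$ by

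$$n^2h_1^pr^p=1/\lambda,\qquad \sigma=r/\lambda^2,\qquad \tilde F=F*N(0,\sigma^2).$$

Then $T^{-1}\le\sigma\le r\le h_0\le h_1$.

For a cube $W$, a function $w:W\to[0,1]$ and a real function $\gamma$ on $W$, let $\Pi(G,w,\gamma)$ be the law of the Poisson process on $W\times\mathbb R$ with intensity $nw(u)\,du\,G(dy-\gamma(u))$. The average of $w$ over $W$ is denoted by $\bar w$. These laws form a dominated family when $G$ ranges over laws with densities.

**LEMMA 2.** *Under H1 to H3 one can construct from the sample $2k+1$ batches whose joint law is within $o(1)$ in TV of that of independent copies of $\Pi(\tilde F,w,g)$ on $Q$. Here $A\int_Ww=P_X(W)$ for every dyadic cube $W$ of side at least $h_0$.*

**PROOF.** Keep every $k$th observation. Record only the dyadic cube of side in $(T^{-4}/2,T^{-4}]$ containing $X_t$. Truncate $Y_t$ at $\pm(A+T^{2/\nu})$ and round it to $T^{-4}\mathbb Z$.

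Each record takes at most $T^C$ values. Summing the mixing inequality over these values shows that the joint law of a record and its predecessors is within $T^C\alpha(k)$ of the product law. By H2 the records may be taken independent, at a total cost $o(1)$.

Now replace each cube by a uniform point in it, and add an independent $N(0,\sigma^2)$ variable to each response. Each resulting pair is within $C(T^{-4}/\sigma+T^{-2})=o(1/T)$ in TV of a member of $\mathcal P(\tilde F,A)$ with the same $g$ and the same masses on the dyadic cubes. Finally, form batches of independent Poisson sizes with mean $n/A$. Enough pairs are available with probability $1-o(1)$. □

For $h_0\le h\le h_1$, let $\mathcal F_h$ be the set of symmetric laws satisfying H3 and $R_m(F,B)<h$. Put

$$b=(\lambda nh_1^p)^{1/\nu},\qquad \Lambda=b\lambda^3/\sigma .$$

Up to a power of $\lambda$, $\Lambda h_1^p$ is of the order of $n$ raised to the power $\{2/\nu-(p^2-p-4)/p\}/(p+2)$. The assumptions on $p$ and $\nu$ therefore give

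$$\Lambda h_1^p\to0. \tag{3.2}$$

**LEMMA 3.** *There are finite sets $\mathcal N_h\subset\mathcal F_h$, $h_0\le h\le h_1$, with $\sum_h\#\mathcal N_h\le e^\Lambda$ and the following property. For each $F\in\mathcal F_h$ there is $F_*\in\mathcal N_h$ such that*

$$\mathrm{TV}\big(\Pi(\tilde F,w,\gamma),\Pi(\tilde F_*,w,\gamma)\big)\le C/\lambda$$

*for all $w$ and $\gamma$ on any cube of side at most $h_1$.*

**PROOF.** Cover $[-b,b]$ by $O(b/\sigma)$ intervals of length $\sigma$, with centers $t_j$. Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. For $t$ in the $j$th interval, expand $\phi_\sigma(\cdot-t)$ about $t_j$ with $\lceil\lambda\rceil$ terms. Since $\|\sigma^i\phi_\sigma^{(i)}\|_1\le\sqrt{i!}$, the remainder has $L^1$ norm at most $T^{-2}$. The mass of $F$ outside $[-b,b]$ is at most $A/(\lambda nh_1^p)$.

Hence the density of $\tilde F$ is within $C/(\lambda nh_1^p)$ in $L^1$ of a combination of $O(b\lambda/\sigma)$ fixed functions of norm at most 1, with coefficients in $[-1,1]$. Round the coefficients to precision $T^{-C}$, and choose one member of $\mathcal F_h$ for each rounded vector that occurs. This gives at most $\exp(Cb\lambda^2/\sigma)$ laws for each of the $O(\lambda)$ values of $h$. The distance between the two Poisson laws is at most $nh_1^p\|\tilde F-\tilde F_*\|_1$. □

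The next lemma turns an unspecified known-law estimator into a local test. On a cube of side $h$, let $\mathcal H^\pm$ be the set of pairs $(w,\gamma)$ such that $\bar w\ge\tau_1$, $\gamma$ is $2A$-Lipschitz and $Ah\le\pm\gamma\le80Ah$.

**LEMMA 4.** *For $F\in\mathcal F_h$ there is a test $\varphi_{F,h}$ such that, under $\Pi(\tilde F,w,\gamma)$, $E\varphi_{F,h}\ge1-\tau_1/4$ on $\mathcal H^+$ and $E\varphi_{F,h}\le\tau_1/4$ on $\mathcal H^-$.*

**PROOF.** By Lemma 1 it suffices to show that any finite mixtures $P^\pm$ over $\mathcal H^\pm$ satisfy $\mathrm{TV}(P^+,P^-)\ge1-\tau_1/4$.

We first absorb the normal noise into $\gamma$. With independent standard normal $Z_v$, set

$$\xi(u)=\sigma\sum_{v\in r\mathbb Z^p,\ |u-v|<r}Z_v\prod_{i=1}^p\cos\frac{\pi(u_i-v_i)}{2r}.$$

Each $\xi(u)$ is $N(0,\sigma^2)$, and the values at points mutually more than $2r$ apart are independent. Two design points in the cube are within $2r$ of each other with probability at most $n^2h^p(4r)^p=o(1)$. With probability $1-o(1)$ all the relevant $|Z_v|$ are at most $\lambda$, and then $\xi$ is 1-Lipschitz and $|\xi|\le h$.

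Thus $P^\pm$ is within $o(1)$ of a mixture $P_1^\pm=\int\Pi(F,w,\gamma)\,d\pi^\pm$ in which $\bar w\ge\tau_1$, $\gamma$ is $3A$-Lipschitz and $2h\le\pm\gamma\le81Ah$.

Place $(2h)^{-p}$ translates $W_j$ of the cube in $Q$, at mutual distances at least $h$. Independently for each $j$, draw a fair sign $\theta_j$ and then $(w_j,\gamma_j)$ from $\pi^{\theta_j}$. Let $w=w_j$ on $W_j$ and $w=0$ elsewhere. The $\gamma_j$ have a common $162A$-Lipschitz extension $g$ to $Q$ with $|g|\le81A$. The density $w/\int w$ is at most $2^p/\tau_1$. So these choices define a member of $\mathcal P(F,B)$.

Observe $\Pi(F,w,g)$ and split its points by fair coin tosses into two halves. The first half contains at least $m$ points with probability $1-o(1)$. Apply to $m$ of them an estimator $\hat g$ witnessing $R_m(F,B)<h$. Guess $\theta_j$ to be the sign of $\hat g$ at a randomly chosen design point of the second half lying in $W_j$. Such a point exists with probability $1-o(1)$.

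Since $\int_{W_j}w\ge\tau_1h^p$ and $\int w\le2^{-p}$, the probability of a wrong guess, averaged over $j$, is at most $1/(\tau_1B)+o(1)$. The cubes are independent, so each of these probabilities is at least $\{1-\mathrm{TV}(P_1^+,P_1^-)\}/2$. The claim follows from $B\ge10/\tau_1^2$. □

The key step is that no other symmetric law, with a different center, can imitate a member of $\mathcal F_h$. Among pairs with $\bar w\ge\tau$ and $\gamma$ $A$-Lipschitz, let $\mathcal K_0$ consist of those with $|\gamma|\le8Ah$, and $\mathcal K_1$ of those with $16Ah\le\gamma\le72Ah$.

**LEMMA 5.** *Let $F'\in\mathcal F_h$ and let $F''$ be any symmetric law. There is a test $\chi=\chi_{F',F'',h}$ with*

$$\inf_{\mathcal K_1}E_{\Pi(\tilde F',w,\gamma)}\chi-\sup_{\mathcal K_0}E_{\Pi(\tilde F'',w,\gamma)}\chi\ge\tau_1 .$$

**PROOF.** Let $P_0$ and $P_1$ be finite mixtures over $\mathcal K_0$ and $\mathcal K_1$, and let $\pi$ be the mixing law of $P_0$. Transform the observed configuration as follows. Draw $(w_2,\gamma_2)$ from $\pi$ independently, retain each point $(u,y)$ with probability $w_2(u)$, and move it to $(u,y-\gamma_2(u))$.

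Call the result $\Xi$, and let $\Xi^-$ be its image under $y\mapsto-y$. Put

$$S=\tfrac12\,1\{\#\Xi\ge2\tau_1nh^p\}\,\big(1-\varphi_{F',h}(\Xi)+\varphi_{F',h}(\Xi^-)\big)\in[0,1].$$

Under $P_0$, the law of $\Xi$ is the mixture of $\Pi(\tilde F'',w_1w_2,\gamma_1-\gamma_2)$ over two independent draws from $\pi$. Exchanging the draws and using the symmetry of $\tilde F''$ shows that $\Xi$ and $\Xi^-$ have the same law. Hence $ES=\frac12P(\#\Xi\ge2\tau_1nh^p)$. Moreover,

$$E\,\overline{w_1w_2}=\overline{(Ew_1)^2}\ge\tau^2=8\tau_1,$$

so $\overline{w_1w_2}\ge4\tau_1$ with probability at least $4\tau_1$. Since $nh^p\to\infty$, we obtain $ES\ge2\tau_1-o(1)$.

Under $P_1$, the law of $\Xi$ is a mixture of laws $\Pi(\tilde F',ww_2,\gamma-\gamma_2)$. If $\overline{ww_2}<\tau_1$, the indicator vanishes with probability $1-o(1)$. Otherwise the parameter of $\Xi$ lies in $\mathcal H^+$ and, by the symmetry of $\tilde F'$, that of $\Xi^-$ lies in $\mathcal H^-$. Thus $ES\le\tau_1/4+o(1)$.

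It follows that $\mathrm{TV}(P_0,P_1)\ge\tau_1$, and Lemma 1 applies. □

**PROOF OF THEOREM 1.** We work with the independent batches of Lemma 2.

*Active cubes.* A dyadic cube of side $h\ge h_0$ *fails* if it contains fewer than $2\tau nh^p$ design points of the first batch. It is *active* if neither it nor any ancestor fails. By Chernoff's inequality, with probability $1-o(1)$ every active cube has $\bar w\ge\tau$ and every failing cube has $\bar w\le3\tau$. Summing over maximal failing cubes, their union then has $P_X$-measure at most $3A\tau<1/(2A)$.

*Candidates.* A candidate is a pair $(h',F')$ with $F'\in\mathcal N_{h'}$. From the next $k$ batches it computes functions $\hat g_h$, $h'\le h\le1$, constant on dyadic cubes of side $h$, starting from $\hat g_1=0$.

To pass from $\hat g_h$ to $\hat g_{h/2}$ on a cube $W$ of side $h$, perform the following step twice. Subtract the current value $z$ from the responses in $W$, test the sign of $g-z$ in each batch, and move $z$ by $2Ah$ in the direction of the majority. For $h\le h_1$ the test is $\varphi_{F',h}$. For $h>h_1$ it is the sign of $\sum\arctan(Y_i-z)$, so $\hat g_{h_1}$ does not depend on the candidate. Always

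$$|\hat g_{h/2}-\hat g_h|\le4Ah. \tag{3.3}$$

Let $h_*$ be the smallest power of 2 with $h_*\ge h_0$ and $h_*>R_m(F,B)$. Since $h_0\le4m^{-1/p}$, (3.1) gives $40Ah_*\le BR_m(F,B)$. Suppose first that $h_*\le h_1$. Take $F_*\in\mathcal N_{h_*}$ from Lemma 3, and call $(h_*,F_*)$ the *true candidate*.

Consider a cube with $\bar w\ge\tau$ and side $h\ge h_*$, and a value $z\in2Ah\mathbb Z$ with $Ah\le|g-z|\le8Ah$ on it. In one batch the true candidate's test errs with probability at most $1/4$. For $h\le h_1$ this follows from Lemmas 3 and 4. For $h>h_1$, symmetry and H3 give $\int\arctan(y+t)\,d\tilde F(y)\ge ct$ for $0\le t\le8A$, so Chebyshev's inequality bounds the error probability by $C/(nh^{p+2})=o(1)$.

There are at most $T^C$ such cubes and values. With probability $1-o(1)$, all the corresponding majorities are therefore correct. On an active cube, a step then replaces $e=\sup_W|g-z|\le8Ah$ by at most $\max(e-2Ah,4Ah)$, because $e>2Ah$ implies $|g-z|\ge Ah$ throughout $W$. By induction, the true candidate satisfies

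$$|\hat g_h-g|\le8Ah\quad\text{on active cubes of side }h\ge h_*. \tag{3.4}$$

*Selection.* Take an ordered pair of candidates $(h',F')$, $(h'',F'')$ and a level $h$ with $\max(h',h'')\le h\le h_1$. Call an active cube of side $h$ *disputed* if on it

$$24Ah\le\hat g'_h-\hat g''_h\le64Ah .$$

If at least $\Lambda$ cubes are disputed, the pair has a contest. In each disputed cube, subtract $\hat g_h''$ from the responses and average $\chi_{F',F'',h}$ over the last $k$ batches. The cube votes for the first candidate if this average exceeds the midpoint of the gap in Lemma 5, and for the second otherwise. A candidate without a strict majority is eliminated.

Let $\hat g_T$ be the final function of a surviving candidate with the smallest $h'$. If there is no survivor, let $\hat g_T=\hat g_{h_1}$.

Condition on the first $k+1$ batches, assuming the events above. By (3.4), the parameter of a disputed cube lies in $\mathcal K_1$ when the true candidate is first, and in $\mathcal K_0$ when it is second. By Lemmas 3 and 5 and Hoeffding's inequality, each cube votes against the true candidate with probability at most $e^{-c\lambda^2}$.

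The votes are independent. A contest with $N\ge\Lambda$ cubes is therefore lost or tied with probability at most $2^Ne^{-c\lambda^2N/2}\le e^{-3\Lambda}$. The true candidate has at most $C\lambda e^\Lambda$ contests, so it wins all of them with probability $1-o(1)$.

On this event the selected candidate has $h'\le h_*$ and had no contest with the true one. The cubes disputed between them, in either order and at any level, have total $P_X$-measure at most

$$\sum_{h\le h_1}2\Lambda Ah^p\le4A\Lambda h_1^p,$$

which tends to 0 by (3.2).

Let $u$ lie in no failing cube and in none of these disputed cubes. Let $d_h$ be the absolute difference at $u$ between the level-$h$ functions of the two candidates. We have $d_{h_1}=0$. If $d_{2h}<48Ah$, then (3.3) gives $d_h<64Ah$, and hence $d_h<24Ah$ because the cube is not disputed. Thus $d_{h_*}<24Ah_*$. Together with (3.3) and (3.4), this yields

$$|\hat g_T(u)-g(u)|\le(8+24+8)Ah_*\le BR_m(F,B).$$

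If $h_*>h_1$, the argument for (3.4) still applies down to level $h_1$. Then (3.3) gives $|\hat g_T-g|\le16Ah_1\le40Ah_*$ outside the failing cubes, whichever candidate is selected.

In both cases the probability in the theorem is at most $1/(2A)+o(1)$. □

We turn to Theorem 2, keeping only $\lambda$ from the preceding notation. Let $q=\lceil T^{1/3000}\rceil$, so that $q^{3000}/T\to1$, and choose the following parameters.

| | $D$ | $r$ | $M$ | $L=M/D$ | $\Delta$ | $I=q^{13}D^{-p}$ |
|---|---|---|---|---|---|---|
| $p=1$ | $q^{-1200}$ | $q^{-4497}$ | $q^{300}$ | $q^{1500}$ | $q^{-1000}$ | $q^{1213}$ |
| $p=2$ | $q^{-780}$ | $q^{-1739}$ | $q^{959}$ | $q^{1739}$ | $q^{-750}$ | $q^{1573}$ |

In both cases

$$D\sim T^{-a_p},\qquad \Delta\sim T^{-1/(p+2)},\qquad T^2r^pD^p/M\sim q^3,\qquad T(qr)^p\to0. \tag{3.5}$$

A *word* is a sequence of signs $a=(a_i)_{0\le i<1/r}$ that has period $M$ within each of its $1/D$ consecutive blocks of length $D/r$. We set $a_i=0$ for other $i$. A word is determined by $L$ free signs, each occupying $1/(rL)$ positions.

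Fix a smooth $v\not\equiv0$, supported in $(0,1)$, with $|v|\le1$ and orthogonal to all polynomials of degree less than 9000. Fix an even density $f_0\le1$, supported in $[-4,4]$, equal to a positive constant $c_0\le1/6$ on $[-3,3]$ and with $\sqrt{f_0}$ Lipschitz. Define

$$u_a(y)=\sum_ia_iv(y/r-i),\qquad f_a(y)=f_0(y)+c_0u_a(|y|-1).$$

Each $f_a$ is a symmetric density. With $V(s)=\int v(z)v(z+s)\,dz$ and $C_j(a,a')=r\sum_ia_ia'_{i+j}$, we have

$$\kappa_{aa'}(t):=\int u_a(y)u_{a'}(y+t)\,dy=\sum_jC_j(a,a')V(t/r-j). \tag{3.6}$$

For a uniformly random word, the mean of $C_j(a,a)$ is $(1-|j|r/D)_+$ if $M$ divides $j$, and 0 otherwise. Call $a$ *regular* if every $C_j(a,a)$ is within $\lambda/\sqrt L$ of this mean. Changing one free sign changes $C_j(a,a)$ by at most $4/L$. By McDiarmid's inequality, a proportion $1-o(1)$ of the words are regular. We let $\mathcal E_T$ consist of the laws with densities $f_a$, $a$ regular.

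Let $\omega(a,a')$ be the maximum of $\sum_jC_j(a,a')^2$ over runs of $M$ consecutive integers $j$.

**LEMMA 6.** *If $a$ is regular, then $\omega(a,a)\le2$. There is $\omega_0\to0$, with $\omega_0I\Delta^p\to0$, such that for regular $a$ and uniformly random $a'$,*

$$P\big(\omega(a,a')>\omega_0\big)\le e^{-9I}.$$

**PROOF.** A run contains one multiple of $M$, so $\omega(a,a)\le1+M\lambda^2/L\le2$.

Let $z$ be a unit vector indexed by a run, and put $b_i=\sum_jz_ja_{i-j}$. Regularity gives

$$r\sum_ib_i^2=\sum_{j,j'}z_jz_{j'}C_{j-j'}(a,a)\le G:=1+M\lambda/\sqrt L.$$

Now $\sum_jz_jC_j(a,a')=r\sum_ib_ia_i'$ is linear in the free signs of $a'$. By the Cauchy–Schwarz inequality, its squared coefficients sum to at most $G/L$. By Hoeffding's inequality it exceeds $(20GI/L)^{1/2}$ with probability at most $e^{-10I}$.

Take the union over a $1/2$-net of at most $5^M$ unit vectors and over the at most $3/r$ relevant runs. Since $M=o(I)$, this proves the bound with $\omega_0=80GI/L$. For $p=1$, $\omega_0=O(q^{-287})$ and $I\Delta=q^{213}$. For $p=2$, $\omega_0=O(\lambda q^{-76.5})$ and $I\Delta^2=q^{73}$. □

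We next define a design and a prior for $g$. Put $d_j=q^{j+1}r$ for $0\le j\le J$, where $d_J=Mrq^{-7}$. The number $J$ does not depend on $T$. Consider the nested partitions of $Q$ into cubes of sides $d_0,\dots,d_J,\Delta$, and call the largest cubes *windows*.

For each of these sides $d$, remove the points within $d/\lambda$ of the boundaries of the cubes of side $d$. The remaining set $Q_0$ has volume $1-o(1)$. Let $P_X$ be uniform on $Q_0$.

Put $\delta=\Delta/\lambda^2$. For $x\in Q_0$ in the window $W$, set

$$g(x)=\theta_W\delta+\xi(x),\qquad \xi(x)=\lambda^{-2}\sum_{j=0}^Jd_jU_{\Gamma_j(x)},$$

where $\Gamma_j(x)$ is the cube of side $d_j$ containing $x$. The $\theta_W$ are fair signs, the $U_\Gamma$ have a fixed $C^\infty$ density supported in $[-1,1]$, and all are independent. Then $|\xi|\le\delta/2$.

If the coarsest partition separating two points of $Q_0$ has side $d$, they are at least $2d/\lambda$ apart and their values of $g$ differ by at most $4d/\lambda^2$. So $g$ extends to a 1-Lipschitz function on $Q$ bounded by 1, and these models satisfy the restrictions of $\mathcal P(F,3)$.

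Observe a Poisson number of pairs with mean $2T$. On a window, let $P_0$ be the law of the Poisson process with intensity $2T\,dP_X\,f^*(y)\,dy$, where $f^*=f_0+\delta^21_{[-5,5]}$. Let $Z_a^\theta$ be the density with respect to $P_0$ of the data in that window, given the word $a$ and $\theta_W=\theta$, with $\xi$ integrated out.

**LEMMA 7.** *If $\omega=\omega(a,a')\le2$, then $E_0Z_a^\theta Z_{a'}^\theta\le\exp(C\lambda^{-4}+\omega I\Delta^p/4)$.*

**PROOF.** Let $|s|,|s'|\le2\delta$. Since $\sqrt{f_0}$ is Lipschitz, $\int(f_0(y-s)-f^*)^2/f^*\le C\delta^2$. Both $f_0(\cdot-s)$ and $f^*$ are constant on $[-5/2,5/2]$, and $\int u_a=0$. Hence

$$\int\frac{(f_a(y-s)-f^*)(f_{a'}(y-s')-f^*)}{f^*}\,dy\le C\delta^2+H(s-s'),$$

where

$$H(t)=\frac{c_0^2}{c_0+\delta^2}\{\kappa_{aa'}(t)+\kappa_{aa'}(-t)\},\qquad |H|\le1.$$

The formula for the product moment of two Poisson likelihood ratios now gives

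$$E_0Z_a^\theta Z_{a'}^\theta\le e^{CT\Delta^p\delta^2}\,E\exp\Big(2T\int_WH(\xi-\xi')\,dP_X\Big), \tag{3.7}$$

with $\xi'$ an independent copy of $\xi$.

Let $\eta_0,\dots,\eta_J$ be independent, with $\eta_j$ distributed as $d_j\lambda^{-2}(U-U')$. By (3.6), the integral of $H^2$ over an interval of length $Mr$ is at most $Cr\omega$. The density of $\eta_j$ is at most $C\lambda^2/d_j$ and is supported in such an interval. Therefore

$$H_j(t):=EH^2(t+\eta_0+\dots+\eta_j)\le C\lambda^2r\omega/d_j. \tag{3.8}$$

The function $V$ is also orthogonal to polynomials of degree less than 9000. Expanding the density of $\eta_0$ by Taylor's formula on the support of each term of (3.6) gives

$$|EH(t+\eta_0)|\le C(\lambda^2/q)^{9000}\le T^{-2}. \tag{3.9}$$

For a cube $\Gamma$ of side $d_j$, let

$$m_\Gamma(t)=E\exp\Big(2T\int_\Gamma H(t+\zeta_j)\,dP_X\Big),$$

where $\zeta_j$ is the part of $\xi-\xi'$ coming from levels $0,\dots,j$. We claim that

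$$m_\Gamma(t)\le1+Cd_j^p\{T^{-1}+T^2d_0^pH_j(t)\}. \tag{3.10}$$

For $j=0$, the integrand is constant on $\Gamma$ and $2TP_X(\Gamma)\le4Td_0^p\le1$. So (3.10) follows from (3.9) and $e^x\le1+x+x^2$ for $|x|\le1$.

For a cube of side $d_{j+1}$, we have $m_\Gamma(t)=E\prod m_{\Gamma'}(t+\eta_{j+1})$, the product being over its $q^p$ children. By (3.8), the excesses over 1 in their bounds (3.10) sum to at most

$$C/T+C\lambda^2T^2d_0^p\,r\,d_{j+1}^p/d_j .$$

For $p=1$ this tends to 0 because $T^2q^2r^2\sim q^{-2992}$. For $p=2$ it is $O(\lambda^2/q)$, by (3.5) and $d_j\le Dq^{-8}$. We may thus use $\prod(1+x_i)\le1+2\sum x_i$, valid for $x_i\ge0$ with $\sum x_i\le1$. This gives (3.10) at level $j+1$ with $C$ doubled. Since $J$ is fixed, the claim follows.

Finally, multiply (3.10) at $t=0$ over the $(\Delta/d_J)^p$ independent cubes of side $d_J$ in $W$. By (3.5), $T^2d_0^pr/d_J\le Cq^{12}D^{-p}=CI/q$ and $T\Delta^p\delta^2\le\lambda^{-4}$. Substituting in (3.7) and using (3.8) proves the lemma. □

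**PROOF OF THEOREM 2.** (i) Let $a$ be regular, and write $u=u_a$ and $\kappa=\kappa_{aa}$. Since $\lambda^2/L=o(1/M)$, regularity and (3.6) give, for each fixed $K$,

$$\int_{-D}^D\kappa^2\ge\frac{cD}M,\qquad \int_{-KD}^{KD}(\kappa^2+r^2\kappa'^2)\le\frac{C_KD}M,\qquad \sup_{|t|\ge2D}\kappa^2(t)=o(1/M). \tag{3.11}$$

For the first inequality, note that each multiple $j$ of $M$ with $|j|\le D/(2r)$ contributes at least $cr$.

It suffices to take $m=\lceil T^{1-1/3000}\rceil$. Form $\lceil\lambda^2\rceil+1$ independent Poisson batches with mean size $n=m/\lambda^3$, which is possible with probability $1-o(1)$.

Divide $Q$ into cubes $W$ of side $D$. Those with $P_X(W)<D^p/\lambda$ have total mass at most $1/\lambda$, and we ignore them. With probability $1-o(1)$, in every other cube the mean response of the first batch is within $1/10$ of $g$ throughout the cube.

Divide such a cube into cells of side $r/\lceil\lambda\rceil$. For $t\in D\mathbb Z$, let $J_t=[t-(B+3)D,\,t+(B+3)D]$ and

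$$k_t(y,y')=\int_{J_t}u(y-s-1)\,u(y'-s-1)\,ds.$$

In each remaining batch, let $S_t$ be the sum of $k_t(Y_i,Y_j)$ over ordered pairs $i\ne j$ whose design points share a cell of $W$. Estimate $g$ on $W$ by the value of $t$, within $1/4$ of the first-batch mean, that maximizes the median of $S_t$ over the batches.

Only values $t$ within $1/2$ of $g$ on $W$ need be considered. For these, the conditional mean of one term is

$$c_0^2\int_{J_t}\kappa(g(X_i)-s)\,\kappa(g(X_j)-s)\,ds,\qquad |g(X_i)-g(X_j)|\le Br/\lambda.$$

Let $t_0$ be the grid point nearest to the value of $g$ at the center of $W$. For $t=t_0$, the first two bounds in (3.11) and the Cauchy–Schwarz inequality show that this mean is at least $(c-C/\lambda)D/M$. If $t$ is at distance at least $(B+5)D$ from $g(W)$, the third bound shows that it is $o(D/M)$.

Let $\mu_\Gamma\le Bnr^p\le1$ be the expected count in a cell $\Gamma$, and let $N=\sum\mu_\Gamma^2$ be the expected number of terms in $S_t$. Since $f_a\le1$, the variance formula for Poisson $U$-statistics gives

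$$\operatorname{Var}S_t\le\sum_\Gamma(2\mu_\Gamma^2+4\mu_\Gamma^3)\iint k_t^2\le6N\int_{J_t}\int_{J_t}\kappa^2(s-s')\,ds\,ds'\le CND^2/M.$$

By the Cauchy–Schwarz inequality and (3.5), $N\ge cn^2D^pr^p/\lambda^{p+2}$, so that $N/M\ge q/\lambda^C\to\infty$. The standard deviation of $S_t$ is thus $o(ND/M)$.

Consequently, for some $c>0$, the median of $S_{t_0}$ exceeds $cND/M$ and the median of each distant $S_t$ is below this value, each statement failing with probability at most $e^{-c\lambda^2}$. A union bound over $t$ and $W$ shows that the error at $X_0$ is at most $(2B+5)D$ with probability $1-o(1)$. This proves (i).

(ii) A Poisson sample with mean $2T$ contains $T$ observations with probability $1-o(1)$, so it suffices to treat that experiment. Use the design and prior above, and draw $a$ independently from the uniform law $\pi$ on regular words.

Fix a window $W$, and let $O$ be the data in the other windows. Given $a$, the density of $O$ with respect to the product of the reference laws is

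$$\ell_a=\prod_{W'\ne W}(Z_a^++Z_a^-)/2 .$$

By Lemmas 6 and 7, $E_0(Z_a^\pm)^2\le e^{I\Delta^p}$ in each window. There are $\Delta^{-p}$ windows, so $E_0\ell_a^2\le e^I$.

Put $\bar\ell=\int\ell_a\,d\pi$. Under the joint law of $(a,O)$,

$$P(\ell_a>e^{2I})\le e^{-I},\qquad P(\bar\ell<e^{-I})\le e^{-I}.$$

Let $\pi_O$ be the restriction of the posterior law of $a$ given $O$ to the set $\{\ell_a/\bar\ell\le e^{3I}\}$. Its total mass $|\pi_O|$ has expectation at least $1-2e^{-I}$, and $\pi_O\le e^{3I}\pi$.

Since $\pi$ is at most twice the uniform law on all words, Lemma 6 shows that $\pi_O\otimes\pi_O$ gives mass at most $2e^{-3I}$ to $\{\omega(a,a')>\omega_0\}$. On this set, $E_0Z_a^\theta Z_{a'}^\theta\le e^I$ by the Cauchy–Schwarz inequality. Off it, $E_0Z_a^\theta Z_{a'}^\theta\le1+o(1)$ by Lemmas 6 and 7. Hence, for $\theta=\pm1$,

$$E_0\Big(\int Z_a^\theta\,d\pi_O(a)-1\Big)^2\le2(1-|\pi_O|)+o(1).$$

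The sign $\theta_W$ is independent of $(a,O)$. The last display therefore shows that, for either sign, the conditional law of the data in $W$ given $O$ and $\theta_W$ is at expected TV distance $o(1)$ from $P_0$. No function of the data can guess $\theta_W$ with probability greater than $1/2+o(1)$.

For $x\in W\cap Q_0$ we have $\theta_Wg(x)\ge\delta/2$. Any estimator thus satisfies $|\hat g(x)-g(x)|\ge\delta/2$ with probability at least $1/2-o(1)$, uniformly in $x$ and $W$. Integrate with respect to $P_X$, and note that $\delta/2>T^{-1/(p+2)}/\lambda^3$ for large $T$. □

## REFERENCES

BARAUD, Y., BIRGÉ, L. and SART, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207** 425–517.

BIRGÉ, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* **65** 181–237.

BOENTE, G. and FRAIMAN, R. (1990). Asymptotic distribution of robust estimators for nonparametric models from mixing processes. *Ann. Statist.* **18** 891–906.

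COMPTON, S. and SCHRAMM, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

GHOSAL, S. and VAN DER VAART, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

JIRAK, M., MEISTER, A. and REISS, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.* **42** 1970–2002.

KRAFT, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* **2** 125–141.

LE CAM, L. (1986). *Asymptotic Methods in Statistical Decision Theory*. Springer, New York.

LINTON, O. and XIAO, Z. (2007). A nonparametric regression estimator that adapts to error distribution of unknown form. *Econometric Theory* **23** 371–413.

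MÜLLER, U. U. and WEFELMEYER, W. (2010). Estimation in nonparametric regression with non-regular errors. *Comm. Statist. Theory Methods* **39** 1619–1629.

PERRY, A., WEED, J., BANDEIRA, A. S., RIGOLLET, P. and SINGER, A. (2019). The sample complexity of multireference alignment. *SIAM J. Math. Data Sci.* **1** 497–517.

SHEN, Y., GAO, C., WITTEN, D. and HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48** 3589–3618.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

YOUNG, E. H., SHAH, R. D. and SAMWORTH, R. J. (2026). Outrigger local polynomial regression. arXiv:2603.11282.
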